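\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathsf T}}

\title{Learning Double Weights in Polynomial Time\\ under Monotone Single-Index Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double-weighting corrects a covariate shift even when the training and testing supports differ, but its weights depend on a density ratio that is usually unknown. We show that these weights can be learned in polynomial time whenever the ratio is an unknown monotone function of an unknown linear projection of $x\in\R^d$. The ratio may jump, vanish or be infinite, and the instance distributions and label conditionals are otherwise arbitrary. With $n$ training instances, $t$ testing instances and training weights capped at $C\ge1$, the $L_1$ error of the weights is $\widetilde O\big(d^2(C/n+1/t)^{1/3}\big)$. The dependence on $n$, $t$ and $C$ is minimax optimal up to logarithms. The main step is a polynomial-time algorithm that learns monotone single-index models with bounded responses under every instance distribution, with $L_1$ error $\widetilde O(d^2N^{-1/3})$ from $N$ examples. It needs none of the Lipschitz, margin or norm conditions of Isotron-type methods. We also show that, if continuous learning with errors is hard, no polynomial-time algorithm learns the weights once the link is allowed a single turning point.
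\end{abstract}

\section{Introduction}

Under covariate shift, training instances follow a distribution $P$, testing instances follow another distribution $Q$, and labels depend on instances in the same way in both. Classical corrections weight the training samples by $w=dQ/dP$ \citep{Shimodaira} or the testing samples by $1/w$ \citep{LiuZiebart}. Each needs one support to contain the other. \citet{DW} removed this requirement by using two bounded weights, $\alpha$ at testing and $\beta$ at training, with $\alpha Q=\beta P$.

It remains to find such weights from data. Their explicit form involves $w$. The sample-based method of \citet{DW} matches kernel means, which controls the expectations of smooth functions. For arbitrary label conditionals, the identity $\alpha Q=\beta P$ has to hold approximately in total variation. This calls for a model of the shift, and for an algorithm that can fit the model when ratios are unbounded and supports differ.

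A standard model of sample selection is that the chance of being selected rises with a linear score. Then $w(x)=g(\theta\T x)$, where both the direction $\theta$ and the monotone link $g$ are unknown. Logistic selection, probit selection and truncation to a halfspace all have this form. Efficient algorithms for unknown monotone links have been studied since \citet{Kalai04}, but their guarantees need a Lipschitz link with bounded norms, or a special instance distribution. The Lipschitz condition fails already for a hard selection threshold.

This paper removes those conditions. Our contributions are the following.
\begin{itemize}
\item We give a polynomial-time algorithm that learns the double weights under every monotone single-index shift, with $L_1$ error $\widetilde O(d^2(C/n+1/t)^{1/3})$. For other shifts, the bound has an additional term, $O(d\log n)$ times the distance to the model (Theorem~\ref{th:weights}).
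\item We learn monotone single-index models with responses in $[0,1]$ in polynomial time, for every link and every instance distribution. The $L_1$ error from $N$ examples is $\widetilde O(d^2N^{-1/3})$, or $\widetilde O(d^3N^{-1/3})$ if the output must itself be a single-index model (Theorem~\ref{th:sim}). To our knowledge, no efficient algorithm with $\mathrm{poly}(d,1/\varepsilon)$ examples was known for this problem.
\item We prove that the factor $(C/n+1/t)^{1/3}$ cannot be improved, whatever the running time (Theorem~\ref{th:lower}). We do not claim that the powers of $d$ are optimal.
\item We prove that unimodal links cannot be handled in polynomial time if continuous learning with errors is hard (Theorem~\ref{th:hard}).
\end{itemize}

\textbf{Notations.} The symbols $c,c_0,c_1$ denote positive absolute constants, and $c$ may change between lines. We write $a\lesssim b$ for $a\le cb$, and $\widetilde O$ hides logarithmic factors. For vectors, $\|\cdot\|$ is the Euclidean norm; for signed measures, $\|\cdot\|_1$ is the total variation norm. For a distribution $M$ we write $M[f]=\E_Mf$, $M[f;S]=\E_M(f\one_S)$ and $\|f\|_M=\E_M|f|$.

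\section{Preliminaries}

We first fix the problem, then review earlier methods and define the shifts considered.

\textbf{Setup.} Let $P$ and $Q$ be distributions on $\R^d$, and let $w\in[0,\infty]$ be the ratio of the densities of $Q$ and $P$ with respect to $P+Q$. We observe $n$ instances from $P$ and $t$ instances from $Q$, all independent. For a cap $C\ge1$, the weights of \citet{DW} are
\begin{equation}\label{eq:oracle}
\alpha_*=\min(1,C/w),\qquad \beta_*=\min(w,C).
\end{equation}
They satisfy $\alpha_*Q=\beta_*P$. We assess functions $\alpha:\R^d\to[0,1]$ and $\beta:\R^d\to[0,C]$ by
\begin{equation}\label{eq:loss}
\cE(\alpha,\beta)=\|\alpha-\alpha_*\|_Q+\|\beta-\beta_*\|_P .
\end{equation}
This error bounds the imbalance $\|\alpha Q-\beta P\|_1$. It also bounds the testing mass discarded in excess of $Q[1-\alpha_*]$, which is the least amount compatible with exact balance and the cap.

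\textbf{Computation.} The statistical guarantees hold for all distributions on $\R^d$. \emph{Polynomial time} means that, on rational inputs, both training and the evaluation of the learned functions take time polynomial in the length of the input. No sample size below depends on the number of bits in an instance.

\subsection{Main existing approaches}

\textbf{Estimation of weights.} Kernel mean matching \citep{Huang} has guarantees in terms of how well the kernel approximates the label conditional \citep{YS}, and nearest-neighbour matching relies on its smoothness \citep{Viel}. Discriminative methods fit a classifier that separates the two samples \citep{Bickel}. \citet{AB} give efficient algorithms with guarantees for arbitrary bounded labelling functions, for Gaussian pairs and for logistic models of the ratio. \citet{LFSG} study the estimation of unbounded ratios for kernel regression. \citet{GRSW} compute multicalibrated weights, given a weak agnostic learner for a class of sets.

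\textbf{Single-index models.} The algorithms of \citet{Kalai04}, \citet{KS} and \citet{KKKS} use a number of examples polynomial in the Lipschitz constant of the link and in the norms of $\theta$ and $x$. So does the agnostic method of \citet{HTY}. \citet{WZDD} treat general monotone links for Gaussian instances. Least squares attains the rate $N^{-1/3}$ under conditions on the design \citep{BDJ}, but it requires a nonconvex search over $\theta$.

\textbf{Noisy halfspaces.} Links with two values correspond to random classification noise, which is tractable under every distribution \citep{BFKV}. Under Massart noise one can efficiently reach the upper bound on the noise rate \citep{DGT}, with a sample size free of the bit length \citep{DKT}. Reaching the Bayes error under Massart noise is cryptographically hard \citep{DKMR}.

\subsection{Monotone single-index shifts}

We call $(P,Q)$ a \emph{monotone single-index shift} if $w(x)=g(\theta\T x)$ almost everywhere with respect to $P+Q$, for some $\theta\in\R^d$ and some nondecreasing $g:\R\to[0,\infty]$. The Gaussian mixtures and the median-based sampling schemes in the experiments of \citet{DW} are of this type. Since $x$ can be replaced by any feature vector, so are any two members of an exponential family, even after truncation to a common unknown set.

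Let $\cG$ be the class of functions $G(x)=g(\theta\T x)$ with $g:\R\to[0,1]$ nondecreasing. For an arbitrary pair $(P,Q)$, the distance to the model is
\begin{equation}\label{eq:Delta}
\Delta_C=\inf_{G\in\cG}\|(1-G)Q-CG\,P\|_1 .
\end{equation}
Taking $G=w/(C+w)$ shows that $\Delta_C=0$ for a monotone single-index shift. If $(P',Q')$ is such a shift, then $\Delta_C\le C\|P-P'\|_1+\|Q-Q'\|_1$.

\section{Framework for Learning the Weights}\label{sec:main}

This section states the main guarantees and their consequences for classification.

\subsection{Double weights from single-index regression}

\begin{theorem}\label{th:weights}
There is a randomized polynomial-time algorithm with the following property. Let $P,Q$ be any distributions on $\R^d$, and let $C\ge1$, $n\ge3$, $t\ge1$ and $\delta\in(0,1/2)$. Given $C$, $\delta$ and the unlabelled instances, it returns weights $\alpha\in[0,1]$ and $\beta\in[0,C]$ such that, with probability at least $1-\delta$,
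\[
\cE(\alpha,\beta)\lesssim d^2(\log n)^4\Big[\Big(\frac Cn+\frac1t\Big)\log\frac1\delta\Big]^{1/3}+d(\log n)\Delta_C .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The effective sample size is therefore $\min(n/C,t)$, however large the ratio is. To obtain the weights, we pool the two samples in proportion $C:1$ and let $s\in\{0,1\}$ indicate a testing instance. Then
\begin{equation}\label{eq:pool}
x\sim M=\frac{CP+Q}{1+C},\qquad \E s=\frac1{1+C},\qquad \eta(x)=\E[s\mid x]=\frac{w(x)}{C+w(x)} .
\end{equation}
An estimate $q$ of $\eta$ gives
\begin{equation}\label{eq:plug}
\alpha=\frac{1-q}{\max(q,1-q)},\qquad \beta=\frac{Cq}{\max(q,1-q)},
\end{equation}
which equals \eqref{eq:oracle} when $q=\eta$. The next theorem provides the estimate.

\begin{theorem}\label{th:sim}
Let $(x,s)$ have any distribution on $\R^d\times[0,1]$, with $x\sim M$, $\eta(x)=\E[s\mid x]$ and $\E s\le\mu$ for a known $\mu\in(0,1]$. Put $\Delta=\inf_{G\in\cG}\|\eta-G\|_M$. From $N\ge3$ independent examples, one can compute in randomized polynomial time
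\begin{enumerate}
\item[(a)] a function $q:\R^d\to[0,1]$ with
\[
\E\|q-\eta\|_M\lesssim d^2(\log N)^4\mu^{2/3}N^{-1/3}+d(\log N)\Delta ;
\]
\item[(b)] a function $\widehat G\in\cG$ with
\[
\E\|\widehat G-\eta\|_M\lesssim d^3(\log N)^4N^{-1/3}+d^2(\log N)\Delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}, which uses the lemmas of Sections~\ref{sec:match} and~\ref{sec:alg}.\end{proof}

\textbf{Relation with existing approaches.} If $s$ is binary and $\eta\in\cG$, the halfspace $\{\widehat G>1/2\}$ has classification error at most $2\|\widehat G-\eta\|_M$ above the Bayes error. Hence, when the class probability is monotone in a linear score, the Bayes error can be approached by a halfspace in polynomial time under every instance distribution. This separates such noise from Massart noise. A constant factor in front of $\Delta$ would give constant-factor agnostic learning of halfspaces, which is believed to be hard \citep{Daniely}.

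\subsection{Generalization bounds}

The next result allows an arbitrary label conditional. We write $\mathrm p_{\rm te}$ for the joint distribution at testing and $R$ for the risk under it.

\begin{corollary}\label{cor}
Fix weights with $\cE(\alpha,\beta)\le\varepsilon\le1$, and let $(x_i,y_i)$, $i\le n$, be fresh labelled training samples.
\begin{enumerate}
\item[(a)] Let $\Phi(x,y)\in[-1,1]^F$ and $\tau=\frac1n\sum_i\beta(x_i)\Phi(x_i,y_i)$. With probability at least $1-\delta$,
\[
\|\tau-\E_{\mathrm p_{\rm te}}\alpha\Phi\|_\infty\le\lambda:=\varepsilon+2\sqrt{\frac{C\log(2F/\delta)}n}+\frac{2C\log(2F/\delta)}n .
\]
On this event, $\mathrm p_{\rm te}$ belongs to the set $\mathcal U$ of distributions $\mathrm p$ with marginal $Q$ and $\|\tau-\E_{\mathrm p}\alpha\Phi\|_\infty\le\lambda$. The risk of a minimax risk classifier for $\mathcal U$ is then at most its minimax risk.
\item[(b)] Let $\widehat h$ minimize $\sum_i\beta(x_i)\one\{h(x_i)\ne y_i\}$ over a class $\mathcal H$ of binary classifiers with VC dimension $V\ge1$. For the 0-1 loss,
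\[
\E R(\widehat h)-\inf_{h\in\mathcal H}R(h)\le Q[1-\alpha_*]+\varepsilon+c\sqrt{CV/n}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For monotone single-index shifts, Theorem~\ref{th:weights} supplies a value of $\varepsilon$ that depends only on $d,n,t,C$ and $\delta$. Part (a) thus makes the risk certificate of \citet{DW} valid without knowledge of the ratio.

\section{Mean Matching with Clipped Features}\label{sec:match}

The identity $\alpha Q=\beta P$ survives multiplication of both weights by a common function $a(x)\ge0$. We choose this function so that a mismatch becomes visible in first moments.

Write $D=d+1$ and $z=(x,1)\in\R^D$. For a positive semidefinite matrix $A$ with range $\mathcal V$, define
\[
a(x)=\frac{\one\{z\in\mathcal V\}}{\max(1,\|Az\|)},\qquad \psi(x)=a(x)Az,\qquad I=\{x:a(x)=1\}.
\]
Thus $\|\psi\|\le1$, and $I$ is the set of unclipped instances. We say that $A$ is \emph{balanced} for a distribution $\nu$ if
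\begin{equation}\label{eq:bal}
\nu(I)\ge\tfrac12\qquad\text{and}\qquad \nu[(u\T\psi)^2]\ge\frac1{64D}\quad\text{for all unit vectors }u\in\mathcal V .
\end{equation}
In this section and the next, $N\ge\max(d,3)$ and $L=\lceil\log_2 4N\rceil$.

\begin{lemma}\label{lem:bal}
For any $\nu$, from $m_0=\lceil cd^3L\rceil$ instances drawn from $\nu$ one can compute in polynomial time a matrix $A^2$ whose square root $A$ is balanced for $\nu$ with probability at least $1-N^{-2}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:match}.\end{proof}

The construction is a polynomial-time form of the leverage-reducing reweighting of \citet{Cohen}. It is related to the Forster transform used by \citet{DKT}, which rescales every instance to unit length. Rescaling every instance would lose the information that a larger score means a larger response. Leaving half of the mass unclipped keeps enough of it for the following inequality, on which the paper rests.

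\begin{lemma}\label{lem:key}
If $A$ is balanced for $\nu$, then for every $G\in\cG$ and $v\in[0,1]$,
\[
\nu[\,|G-v|;I\,]\le\big|\nu[G-v;I]\big|+512D\,\big\|\nu[(G-v)\psi]\big\| .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:match}.\end{proof}

So the means of $D+1$ bounded functions control an $L_1$ error, with a factor that depends only on the dimension.

\textbf{Computing a correction.} Let $q:\R^d\to[0,1]$ take at most $K$ known values. We use $L+1$ fresh batches of $m$ examples. For each level set $S=\{q=v\}$, put $S_1=S$ and do the following for $j=1,\dots,L$. If batch $j$ has fewer than $m_0$ instances in $S_j$, stop working on $S$. Otherwise apply Lemma~\ref{lem:bal} to the first $m_0$ of them, obtain $\psi_j$ and $I_j$, and set
\[
\chi_{S,j}=\one_{S_j}\cdot(\psi_j,\one_{I_j})/\sqrt2,\qquad S_{j+1}=S_j\setminus I_j .
\]
Let $\widehat W_{S,j}$ be the average of $(s-v)\chi_{S,j}(x)$ over the last batch. The correction is
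\begin{equation}\label{eq:phi}
\varphi(x)=\frac1L\sum_{S,j}\frac{\widehat W_{S,j}\T\,\chi_{S,j}(x)}{\|\widehat W_{S,j}\|}\in[-1,1],
\end{equation}
with $0/0=0$.

\begin{lemma}\label{lem:weak}
In the setting of Theorem~\ref{th:sim}, let $m\le N$ and $\Lambda=c_1dL$ for a suitable $c_1$. Then
\[
\|\eta-q\|_M\le\Lambda\,\E M[(\eta-q)\varphi]+\xi(K),\qquad
\xi(K)=\Lambda\Delta+2\Lambda\sqrt{\frac{K\mu}m}+\frac{cKd^3L^2}m .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:match}.\end{proof}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} applies the corrections repeatedly. Correcting a predictor on its own level sets is the idea behind regression graphs \citep{Kalai04} and multicalibration boosting \citep{GH}. Their usual analysis takes a number of rounds polynomial in the inverse accuracy, which would spoil the rate. We instead work in phases. Each phase halves the error in $O(d^2L^3)$ rounds, using the hyperbolic-sine update of \citet{GHS} centred at the result of the previous phase.

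\begin{algorithm}[ht]
\caption{Single-index regression with clipped features}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N$ examples $(x,s)$; parameters $\varepsilon,\gamma,T,m$
\ENSURE An estimate $q$ of $\eta$
\STATE $q\gets0$
\FOR{$L$ phases}
\STATE $\ell_0\gets0$
\FOR{$i=0,\dots,T-1$}
\STATE $q_i\gets q+N^{-1}\sinh\ell_i$, clipped to $[0,1]$
\STATE $\varphi_i\gets$ the correction \eqref{eq:phi} for $q_i$, from fresh examples
\STATE Draw $U_i$ uniformly from $[-1,1]$
\STATE $\ell_{i+1}\gets\ell_i+\gamma\,(2\cdot\one\{\varphi_i>U_i\}-1)$
\ENDFOR
\STATE $\bar q\gets\frac1T\sum_{i<T}q_i$
\STATE $q\gets\bar q$ rounded down to the grid $\{0\}\cup\{(1+\varepsilon)^j/N:j\ge0\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Hyperparameters.} All parameters are functions of $d$, $N$ and $\mu$:
\begin{equation}\label{eq:par}
\varepsilon=\frac{c_0d^2L^4}{(N\mu)^{1/3}},\qquad
\frac1{16\Lambda}\le\gamma\le\frac1{8\Lambda},\qquad
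T=\Big\lceil\frac{8\Lambda L}\gamma\Big\rceil,\qquad
m=\Big\lfloor\frac N{TL(L+1)}\Big\rfloor .
\end{equation}
If $\varepsilon>1/2$, the algorithm returns $q=0$.

\begin{lemma}\label{lem:phase}
Suppose that a phase starts from a function $q$ with at most $K_0$ values, and put $K=K_0(2L/\gamma+3)$. Conditionally on $q$,
\[
\E\|\bar q-\eta\|_M\le\tfrac13\|q-\eta\|_M+N^{-1}+2\xi(K).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

\textbf{Complexity.} There are polynomially many rounds and level sets, and a predictor is evaluated by replaying the stored rounds. The matrices $A^2$ are rational, so membership in the sets $S_j$ and $I_j$ is decided exactly. The values of the $q_i$ are rational if we take $e^\gamma$ rational and round $\varepsilon$ by a constant factor. Square roots enter only through \eqref{eq:phi}. The proof uses only that each $\widehat W/\|\widehat W\|$ lies in the unit ball and maximizes the inner product with $\widehat W$. Computing with polynomially many bits therefore adds an exponentially small term to Lemma~\ref{lem:weak}, which $\xi(K)$ absorbs.

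\section{Lower Bounds}\label{sec:lower}

\textbf{Sample size.} The rate of Theorem~\ref{th:weights} is optimal in $n$, $t$ and $C$, up to logarithms.

\begin{theorem}\label{th:lower}
Let $n\ge C\ge1$ and $t\ge1$. For every algorithm there is a monotone single-index shift on $\R$ for which $\cE(\alpha,\beta)\ge c(C/n+1/t)^{1/3}$ with probability at least $1/8$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\textbf{Monotonicity.} In the continuous learning with errors problem $\mathrm{CLWE}(k,\sigma)$, one receives independent pairs $(x,y)$ with $x\sim N(0,\mathrm{Id}_k/2\pi)$. The task is to decide between two cases. In the null case, $y$ is uniform modulo $1$ and independent of $x$. In the planted case, $y=2\sqrt k\,\theta\T x+e$ modulo $1$, where $e\sim N(0,\sigma^2/2\pi)$ and $\theta$ is one hidden, uniformly random unit vector. For any fixed $b>0$, a polynomial-time solution with $\sigma=k^{-b}$ would give a polynomial-time quantum algorithm for approximating worst-case lattice problems within polynomial factors \citep{BRST}.

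\begin{theorem}\label{th:hard}
Let $C=1$. Suppose that a polynomial-time algorithm, given $\varepsilon$ and $\mathrm{poly}(d/\varepsilon)$ instances from each distribution, attains $\cE(\alpha,\beta)\le\varepsilon$ with probability at least $3/4$ whenever $w(x)=g(\theta\T x)$ and $g:\R\to[0,\infty]$ is first nondecreasing and then nonincreasing. Then, for some $b>0$, $\mathrm{CLWE}(k,k^{-b})$ can be solved in polynomial time with constant advantage.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The links in the proof take at most three values.

\section{Conclusion}

When the density ratio is monotone in a linear score, both sets of weights can be learned in polynomial time from unlabelled instances, at the optimal rate in the sample sizes and the cap up to logarithms. No overlap, smoothness or moment condition is needed. The same algorithm learns monotone single-index models with bounded responses under every instance distribution. Our results are theoretical: the constants have not been tuned for practice, and the best dependence on $d$ achievable in polynomial time remains open.

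\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

The appendices use two standard facts. Consider a class of sets $S$ with VC dimension at most $V\ge1$, under the usual measurability conditions, and the empirical distribution $\widehat\nu$ of $k\ge2$ draws from $\nu$. First, with probability at least $1-\delta$,
\begin{equation}\label{eq:rel}
\nu(S)\ge\tfrac34\widehat\nu(S)-c\,\frac{V\log k+\log(1/\delta)}k\qquad\text{for all }S
\end{equation}
\citep[Theorem~5.1]{BBL}. Second, for every square-integrable function $f$,
\begin{equation}\label{eq:env}
\E\sup_S\big|\widehat\nu[f;S]-\nu[f;S]\big|\lesssim\sqrt{\nu[f^2]V/k},
\end{equation}
and the same bound holds for the Rademacher average \citep[Theorems~2.6.4 and~2.14.1]{VW}.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:sim}(a)}]
If $\varepsilon>1/2$, the output $q=0$ has error at most $\mu\le2\varepsilon\mu$, as required. Suppose $\varepsilon\le1/2$. For $c_0$ large, \eqref{eq:par} gives $N\ge d$, $T\lesssim d^2L^3$ and $m\gtrsim N/(d^2L^5)$. The grid has $K_0\lesssim L/\varepsilon$ points in $[0,1]$, so Lemma~\ref{lem:phase} applies with $K\lesssim dL^3/\varepsilon$. Since $d^6L^{10}/N\le\varepsilon^3\mu$,
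\[
\xi(K)\lesssim dL\Delta+\sqrt{\frac{d^5L^{10}\mu}{\varepsilon N}}+\frac{d^6L^{10}}{\varepsilon N}\lesssim dL\Delta+\varepsilon\mu .
\]
Rounding changes $\bar q$ by at most $N^{-1}+\varepsilon\bar q$, and $M[\bar q]\le\mu+\|\bar q-\eta\|_M$. The expected error $e_j$ after $j$ phases therefore satisfies
\[
e_{j+1}\le\tfrac32\big(\tfrac13e_j+N^{-1}+2\xi(K)\big)+N^{-1}+\varepsilon\mu\le\tfrac12e_j+3N^{-1}+3\xi(K)+\varepsilon\mu .
\]
As $e_0\le1$ and $2^{-L}\le N^{-1}\le\varepsilon\mu$, we obtain $e_L\lesssim\varepsilon\mu+dL\Delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:sim}(b)}]
We convert the predictor from (a) into a member of $\cG$. \citet{CKMY} make a conversion of this kind for halfspaces; ours follows the local-ratio method \citep{BE}.

We may assume $N\ge6d$, since the bound is trivial otherwise. Apply (a) with $\mu=1$ to half of the data. Let $x_1,\dots,x_k$ be the other instances and write $p_i=q(x_i)$. Start from radii $r_i=0$ and consider the linear system
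\begin{equation}\label{eq:lp}
\theta\T(x_j-x_i)\ge1\qquad\text{for all }(i,j)\text{ with }p_i+r_i<p_j-r_j .
\end{equation}
If it is infeasible, Farkas' lemma shows that $0$ is a convex combination of the vectors $x_j-x_i$ appearing in it. Linear programming finds such a combination of at most $d+1$ of them. Increase $r_i$ by $1/k$ for each of the at most $2(d+1)$ indices involved, and repeat.

Fix any $G\in\cG$, with direction $\theta_0$. At each step, one of the selected pairs has $\theta_0\T x_j\le\theta_0\T x_i$, and so $G(x_j)\le G(x_i)$. Since $p_i+r_i<p_j-r_j$, some $l\in\{i,j\}$ has $r_l<|p_l-G(x_l)|$. Charge the step to $l$. Each index $l$ is charged at most $k|p_l-G(x_l)|+1$ times. Thus the process ends within $k^2+k$ steps, and at the end
\[
\frac1k\sum_ir_i\le2(d+1)\Big(\frac1k\sum_i|p_i-G(x_i)|+\frac1k\Big).
\]
Let $\widehat\theta$ solve \eqref{eq:lp} and define
\[
\widehat G(x)=\max\big(\{0\}\cup\{p_j-r_j:\widehat\theta\T x_j\le\widehat\theta\T x\}\big).
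\]
Then $\widehat G\in\cG$ and $\widehat G(x_i)\ge p_i-r_i$, while \eqref{eq:lp} gives $\widehat G(x_i)\le p_i+r_i$.

Every member of $\cG$ is an average of indicators of its superlevel sets, which are halfspaces, the empty set or $\R^d$. By symmetrization, contraction and \eqref{eq:env}, the empirical and true means of $|G'-q|$ differ, uniformly over $G'\in\cG$, by at most $c\sqrt{d/k}$ in expectation. Conditionally on $q$, it follows that
\[
\E\|\widehat G-q\|_M\lesssim d\inf_{G\in\cG}\|q-G\|_M+\sqrt{d/k}\le d\big(\|q-\eta\|_M+\Delta\big)+\sqrt{d/k}.
\]
Part (a) and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:weights}}]
Use \eqref{eq:pool} with $\mu=1/(1+C)$. Since $(1-G)Q-CG\,P=(\eta-G)(CP+Q)$, we have $\Delta=\mu\Delta_C$. In \eqref{eq:plug}, both $\alpha$ and $\beta/C$ are $4$-Lipschitz functions of $q$. Hence
\begin{equation}\label{eq:red}
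\cE(\alpha,\beta)\le4\|q-\eta\|_Q+4C\|q-\eta\|_P=4\|q-\eta\|_M/\mu .
\end{equation}
Let $n_e=\min(n/C,t)$, and let $k$ be the least odd integer above $32\log(1/\delta)$. If $n_e/k$ is below a large constant, return $\alpha=1$ and $\beta=0$. Then $\cE=1$ and the bound holds.

Otherwise split each sample into $k$ equal groups, discarding any remainder. From each pair of groups, simulate $N=\lfloor n_e/(4k\mu)\rfloor$ examples: draw $s$ with mean $\mu$, and take an unused testing instance if $s=1$ and an unused training instance if $s=0$. Training instances cannot run out, because $N\le n/(2k)$. The expected demand for testing instances is at most $t/(4k)$, so by Chernoff's bound they run out with probability at most $1/16$. In that case the group returns the zero function.

Apply Theorem~\ref{th:sim}(a) in each group, and let $B$ be its bound. By Markov's inequality, each of the $k$ independent estimates has error at most $16B$ with probability at least $7/8$. Call such an estimate good. By Hoeffding's inequality, at least $3k/4$ estimates are good with probability at least $1-e^{-k/32}\ge1-\delta$.

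Let $q$ be the pointwise median of the estimates. At each $x$, at least $k/2$ estimates are at least as far from $\eta(x)$ as $q(x)$ is, and at least $k/4$ of these are good. Hence $\|q-\eta\|_M\le64B$. Since $N\mu\gtrsim n_e/k$ and $N\le n$, the result follows from \eqref{eq:red}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
We have $P[\beta^2]\le C\,P[\beta]\le C(1+\varepsilon)\le2C$. The label conditionals agree and $\|\alpha Q-\beta P\|_1\le\varepsilon$, so each coordinate of $\tau$ has bias at most $\varepsilon$. Bernstein's inequality and a union bound give (a).

For (b), $\|Q-\beta P\|_1\le Q[1-\alpha_*]+\varepsilon$. The difference between the risks of two classifiers changes by at most this amount when $Q$ is replaced by $\beta P$. Under $\beta P$, the expected excess risk of $\widehat h$ is at most $c\sqrt{CV/n}$, by \eqref{eq:env} with $f=\beta$ and the sets $\{(x,y):h(x)\ne y\}$.
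\end{proof}

\section{Proofs for Section~\ref{sec:match}}\label{app:match}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bal}}]
Let $z_1,\dots,z_{m_0}$ be the lifted instances and put $\kappa=16D/m_0$. We maintain weights $\omega_i\in[0,1]$, initially equal to one. Call $i$ active if $\omega_i>0$. Let $\Sigma=\sum_i\omega_iz_iz_i\T$ have range $\mathcal V$ and rank $r$. The leverage of an active point is
\[
h_i=\omega_iz_i\T\Sigma^+z_i=\max_{u:\,u\T\Sigma u>0}\frac{\omega_i(u\T z_i)^2}{u\T\Sigma u},\qquad\text{and}\qquad\sum_ih_i=r .
\]
At each step, sort the active points by decreasing weight and apply the first applicable rule. Stop if neither applies.
\begin{enumerate}
\item[(i)] If an initial segment spans $\mathcal V'\ne\mathcal V$, and at most $4(r-\dim\mathcal V')/\kappa$ active points lie outside $\mathcal V'$, set the weights of those points to zero.
\item[(ii)] If some $h_i>\kappa$, halve $\omega_i$.
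\end{enumerate}

\emph{Most weights stay equal to one.} By the formula for $h_i$, halving $\omega_i$ reduces $h_i$ by a factor of at most two, and lowering other weights cannot reduce it. So every active point with $\omega_i<1$ has $h_i\ge\kappa/2$, and there are at most $2r/\kappa$ such points. Rule (i) has removed at most $4(D-r)/\kappa$ points in total. At all times, therefore, at most $4D/\kappa=m_0/4$ weights differ from one.

\emph{Termination.} Multiplying all the $z_i$ by a common factor does not affect the process. Choose the factor so that every linearly independent subset has Gram determinant at least one. For rational inputs, a common denominator does this. Put $B=\max_i\|z_i\|^2$ and $\rho=1/(m_0(DB)^{D+1})$.

Suppose that rule (i) does not apply. Select a basis $b_1,\dots,b_r$ of $\mathcal V$ greedily in the sorted order, and let its weights be $1=\lambda_1\ge\dots\ge\lambda_r$. We claim that $\lambda_{j+1}>\rho\lambda_j$ for all $j<r$.

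If this fails for some $j$, let $\mathcal V'=\mathrm{span}(b_1,\dots,b_j)$, and let $\Sigma_o$ be the part of $\Sigma$ contributed by the active points outside $\mathcal V'$. These points have weights at most $\lambda_{j+1}<1$. The Gram matrix of $b_1,\dots,b_j$ has determinant at least one and trace at most $DB$, so its eigenvalues are at least $(DB)^{-D}$. For nonzero $u\in\mathcal V'$, then,
\[
\frac{u\T\Sigma_ou}{u\T\Sigma u}\le\frac{\lambda_{j+1}m_0B}{\lambda_j(DB)^{-D}}\le\frac1D .
\]
By the Courant--Fischer theorem, $j$ of the $r$ eigenvalues of $\Sigma^+\Sigma_o$ on $\mathcal V$ are at most $1/D$. The others are at most one. The points outside $\mathcal V'$ thus have total leverage $\mathrm{tr}(\Sigma^+\Sigma_o)\le r-j+1\le2(r-j)$. Each has leverage at least $\kappa/2$, so there are at most $4(r-j)/\kappa$ of them. Rule (i) would then apply, which proves the claim.

Consequently, whenever rule (ii) is used, the determinant of $\Sigma$ on $\mathcal V$ lies between $\prod_j\lambda_j\ge\rho^{D^2}$ and $(m_0B)^D$. The rule multiplies this determinant by $1-h_i/2\le1-\kappa/2$. Rule (i) is used at most $D$ times. The number of steps is therefore polynomial in $m_0$, $D$ and $\log B$, and for rational inputs all numbers have polynomial length.

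\emph{Balance on the sample.} Return $A^2=(\kappa\Sigma)^+$, computed from the original $z_i$. Every active point has $\omega_i\|Az_i\|^2=h_i/\kappa\le1$, so $\omega_i\le a(x_i)^2$ for all $i$. In particular, the empirical distribution satisfies $\widehat\nu(I)\ge3/4$. For unit $u\in\mathcal V$,
\[
\widehat\nu[(u\T\psi)^2]\ge\frac{u\T A\Sigma Au}{m_0}=\frac1{\kappa m_0}=\frac1{16D}.
\]

\emph{Balance in the population.} For every $A$, $u$ and $y>0$,
\[
\{(u\T\psi)^2>y\}=\{z\in\mathcal V\}\cap\{(u\T Az)^2>y\}\cap\{(u\T Az)^2>y\|Az\|^2\}.
\]
These sets, and the sets $I$, are intersections of at most three quadratic inequalities. They lie in a class of VC dimension $O(D^2)$. For $m_0=\lceil cd^3L\rceil$ with $c$ large, \eqref{eq:rel} gives $\nu(S)\ge\frac34\widehat\nu(S)-\frac1{32D}$ throughout this class, with probability at least $1-N^{-2}$. Taking $S=I$ gives the first part of \eqref{eq:bal}. Integrating over $y\in(0,1)$ gives the second.
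\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:key}}]
Write $G(x)=g(\theta\T x)$ and $E_\pm=\nu[(G-v)_\pm;I]$. Then
\[
\nu[\,|G-v|;I\,]=\big|\nu[G-v;I]\big|+2\min(E_+,E_-),
\]
so we may assume that $E_+$ and $E_-$ are both positive. There is then $b\in\R$ with $g\le v$ on $(-\infty,b)$ and $g\ge v$ on $(b,\infty)$. The function $f(x)=\theta\T x-b$ satisfies $(G-v)f\ge0$ everywhere.

As a linear function of $z$, $f$ does not vanish on $\mathcal V$, since otherwise $G$ would be constant on $I$. After multiplying $f$ by a positive constant, we can therefore write $af=u\T\psi$ for a unit vector $u\in\mathcal V$. Since $|af|\le1$, \eqref{eq:bal} gives $\nu[a|f|]\ge1/(64D)$. Suppose that
\[
\zeta:=\nu[af_+]\ge\frac1{128D}.
\]
The other case is identical after replacing $(G-v,f)$ by $(v-G,-f)$.

For $y>0$, let $U_y=\{G>v+y\}$. If $U_y$ is nonempty, monotonicity provides $b_y\ge0$ with $f\ge b_y$ on $U_y$ and $f\le b_y$ outside $U_y$. Since $a=1$ on $I$ and $0\le a\le1$ everywhere,
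\[
\nu[af;U_y]\ge b_y\,\nu(U_y\cap I)\qquad\text{and}\qquad\nu[af;U_y]\ge\zeta-b_y .
\]
Use the first bound if $b_y\ge\zeta/2$ and the second otherwise. In both cases $\nu[af;U_y]\ge\frac\zeta2\nu(U_y\cap I)$. Integrating over $y$ gives
\[
\big\|\nu[(G-v)\psi]\big\|\ge\nu[(G-v)af]\ge\nu[(G-v)_+af]\ge\frac\zeta2E_+\ge\frac{\min(E_+,E_-)}{256D}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:weak}}]
Fix $G\in\cG$ and a level set $S=\{q=v\}$. Given the earlier batches and the indices of batch $j$ that fall in $S_j$, the corresponding instances are independent draws from $M(\cdot\mid S_j)$. Say that $S$ \emph{fails} if some computed matrix is not balanced for $M(\cdot\mid S_j)$, or if the procedure stops at a set with $M(S_j)>2m_0/m$. By Lemma~\ref{lem:bal} and Chernoff's bound, this has probability at most $L(N^{-2}+e^{-m_0/4})\le m_0/m$.

Suppose that $S$ does not fail. Each step at least halves $M(S_j)$, so the disjoint sets $S_j\cap I_j$ cover $S$ apart from mass $2m_0/m$. Put $W_{S,j}=M[(\eta-v)\chi_{S,j}]$. Apply Lemma~\ref{lem:key} to $M(\cdot\mid S_j)$, multiply by $M(S_j)$, and replace $G$ by $\eta$ on both sides using $\|\chi_{S,j}\|\le\one_S$. For a suitable $c_1$,
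\[
M[\,|\eta-v|;S_j\cap I_j]\le\tfrac12c_1d\,\big(\|W_{S,j}\|+M[\,|\eta-G|;S]\big).
\]
Sum over $j$ and $S$, bound the error on a failed level set by one, and take expectations. The procedure does not depend on $G$, so we may then take the infimum over $G$. With $e=\|\eta-q\|_M$, this gives
\begin{equation}\label{eq:w1}
e\le\frac\Lambda2\Big(\frac1L\,\E\sum_{S,j}\|W_{S,j}\|+\Delta\Big)+\frac{3Km_0}m .
\end{equation}

For any vectors $W$ and $\widehat W$ we have $\widehat W\T W/\|\widehat W\|\ge\|W\|-2\|\widehat W-W\|$. Given the first $L$ batches,
\[
\E\|\widehat W_{S,j}-W_{S,j}\|\le\sqrt{\E[(s-q(x))^2\one_S(x)]/m}.
\]
Moreover, $\E(s-q(x))^2=\E\,\mathrm{Var}(s\mid x)+M[(\eta-q)^2]\le\mu+e$. By the Cauchy--Schwarz inequality over the level sets,
\begin{equation}\label{eq:w2}
\frac1L\,\E\sum_{S,j}\|W_{S,j}\|\le\E M[(\eta-q)\varphi]+2\sqrt{K(\mu+e)/m}.
\end{equation}
Insert \eqref{eq:w2} into \eqref{eq:w1} and use
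\[
\Lambda\sqrt{K(\mu+e)/m}\le\Lambda\sqrt{K\mu/m}+\frac e2+\frac{\Lambda^2K}{2m}.
\]
Rearranging proves the lemma, since $m_0+\Lambda^2\lesssim d^3L^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:phase}}]
For fixed $x$, let $H_x(\ell)$ be $q(x)+N^{-1}\sinh\ell$ clipped to $[0,1]$, so that $q_i(x)=H_x(\ell_i(x))$. The function $H_x$ is nondecreasing. It equals one for $\ell\ge L$ and zero for $\ell\le-L$. Since $\ell_i$ takes values in $\gamma\mathbb Z$, each $q_i$ has at most $K$ values. Define
\[
\Psi_x(\ell)=\int_0^\ell\big(H_x(u)-\eta(x)\big)\,du .
\]
The same properties, with $H_x(0)=q(x)$, give $\Psi_x(\ell)\ge-L|q(x)-\eta(x)|$ for every $\ell$.

Since $\cosh\le1+|\sinh|$, we have $H_x'\le N^{-1}+|H_x-q(x)|$ almost everywhere. By Gr\"onwall's inequality, for $|u|\le1$,
\[
|H_x(\ell+u)-H_x(\ell)|\le2|u|\big(N^{-1}+|H_x(\ell)-q(x)|\big).
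\]
The increment $\ell_{i+1}(x)-\ell_i(x)$ equals $\pm\gamma$ and has mean $\gamma\varphi_i(x)$ over $U_i$. Therefore, pointwise in $x$,
\[
\E_{U_i}\Psi_x(\ell_{i+1})\le\Psi_x(\ell_i)-\gamma(\eta-q_i)\varphi_i+\gamma^2\big(N^{-1}+|q_i-\eta|+|q-\eta|\big).
\]
Put $e=\|q-\eta\|_M$ and $\bar e=\frac1T\sum_i\E\|q_i-\eta\|_M$. Integrating over $x$, taking expectations and summing over $i$ gives
\[
\frac1T\sum_i\E M[(\eta-q_i)\varphi_i]\le\frac{Le}{\gamma T}+\gamma\big(N^{-1}+\bar e+e\big).
\]
Each round uses fresh examples, so Lemma~\ref{lem:weak} applies conditionally on the earlier rounds. With \eqref{eq:par}, it yields
\[
\bar e\le\tfrac18e+\tfrac18\big(N^{-1}+\bar e+e\big)+\xi(K).
\]
Hence $\bar e\le e/3+N^{-1}+2\xi(K)$. Finally, $\E\|\bar q-\eta\|_M\le\bar e$ by convexity.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lower}}]
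We adapt the classical staircase construction for monotone densities. Let $n_e=\min(n/C,t)\ge1$, $k=\lceil cn_e^{1/3}\rceil$ with $c$ large, and $h=1/(8k)$. For $\sigma\in\{0,1\}^k$, $j\le k$ and $i\in\{2j-1,2j\}$, set
\begin{align*}
Q(i)&=\frac{1+j/k+(-1)^i\sigma_jh}{8k},& P(i)&=\frac1{2Ck}&&\text{if }t\le n/C,\\
Q(i)&=\frac{1+j/k}{8k},& P(i)&=\frac{1-(-1)^i\sigma_jh}{2Ck}&&\text{if }t>n/C .
\end{align*}
Place the remaining mass of $P$ at $0$ and that of $Q$ at $2k+1$. These masses do not depend on $\sigma$. The ratio is nondecreasing, because $2h\le1/k$ and $(1+h)/(1-h)\le1+1/(2k)$. It is below $C$ on $\{1,\dots,2k\}$, so $\beta_*=w$ there.

Changing $\sigma_j$ changes $\beta_*(2j)$ by at least $Ch/4$, and $P(2j)\ge1/(4Ck)$. Decode $\sigma_j$ as the value for which $\beta_*(2j)$ is closer to $\beta(2j)$. Each decoding error contributes at least $1/(256k^2)$ to $\cE$.

Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, the data distributions for two vectors $\sigma$ that differ in one coordinate have divergence $O(n_e/k^3)$. Their total variation distance is thus at most $1/2$. By Assouad's lemma \citep[Theorem~2.12]{Tsy}, for some $\sigma$ the expected number of decoding errors is at least $k/4$. This number never exceeds $k$, so it is at least $k/8$ with probability at least $1/8$. On that event $\cE\gtrsim1/k$.
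\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:hard}}]
As in \citet{BRST}, we use rejection sampling to turn planted samples into thin parallel layers. We then blur every layer except the central one by a random dilation. A small translation separates the central layer from its copy and barely changes the others.

Put $\Gamma=2\sqrt k$, $d=k^2$ and $\varepsilon=c/\Gamma$ with $c$ small. Let $n=\mathrm{poly}(k)$ exceed both the number of instances used by the algorithm and $k/\varepsilon^2$. Set $\zeta=1/(k^2n)$, and choose $b$ so that $\sigma=k^{-b}\le\zeta/(8k^2)$ for large $k$.

Keep a CLWE sample if $y$ is within $\sigma$ of an integer, and let $X$ be a kept instance. Let $U$ be independent and uniform on $[1,2]$. Define $P$ as the law of $UX$ and $Q$ as the law of $UX+\zeta\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector.

\emph{Null case.} A sample is kept with probability $2\sigma$, and $X$ is Gaussian. Conditioning on $U$ shows that $\|P-Q\|_1\lesssim\zeta$. So $(P,Q)$ is within $O(\zeta)$ of the pair $(P,P)$, whose link is constant and which has $\alpha_*=1$.

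\emph{Planted case.} With probability $1-o(1)$ we have $|\theta_1|\ge1/k$; fix such a $\theta$. The variable $Y=\Gamma\theta\T x+e$ is a centred Gaussian with standard deviation of order $\Gamma$. Hence $\Pr(|Y|\le\sigma)\gtrsim\sigma/\Gamma$, while a sample is kept with probability $O(\sigma)$. Apart from an event of exponentially small probability, $\Gamma\theta\T X$ is within $k\sigma$ of an integer $J$. Moreover, $p:=\Pr(J=0)\gtrsim1/\Gamma$, so $p\ge10\varepsilon$ if $c$ is small. The component of $X$ orthogonal to $\theta$ remains an independent Gaussian.

If $J=0$, then
\[
|\theta\T UX|\le\frac\zeta{8k},\qquad\frac{7\zeta}{8k}\le|\theta\T(UX+\zeta\mathbf e_1)|\le2\zeta .
\]
If $J\ne0$, then $\tau=\theta\T X$ satisfies $|\tau|\ge1/(2\Gamma)$. Condition on $\tau$. The translation replaces the coordinate $U\tau$ by $U'\tau$, where $U'=U+\zeta\theta_1/\tau$. The laws of $U'$ and $U$ are within $O(\Gamma\zeta)$ in total variation. Given $U'$, the orthogonal component is Gaussian, with mean of norm at most $\zeta$ and with scale factor $U'-\zeta\theta_1/\tau$ in place of $U'$. This changes its law by $O(\zeta+\sqrt k\,\Gamma\zeta)=O(k\zeta)$.

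It follows that $(P,Q)$ is within $O(k\zeta)$ in total variation of a pair
\[
P'=pP_0+(1-p)R_0,\qquad Q'=pQ_0+(1-p)R_0 ,
\]
where $|\theta\T x|$ lies in $[0,\zeta/(8k)]$ under $P_0$, in $[7\zeta/(8k),2\zeta]$ under $Q_0$, and in $[1/(2\Gamma),\infty)$ under $R_0$.

\emph{The test.} Round each generated instance to multiples of $2^{-k}$ and map it to $xx\T\in\R^d$. For large $k$, rounding keeps the three ranges disjoint and in the same order. The quantity $(\theta\T x)^2$ is linear in the new instance, and the ratio for the images of $(P',Q')$ takes the values $0$, $\infty$ and $1$ as this index increases. This link is unimodal, and $Q'[1-\alpha_*]=p$.

Run the algorithm on the generated instances. Estimate $Q[1-\alpha]$ from $n$ more testing instances, and answer ``planted'' if the estimate exceeds $5\varepsilon$. All this takes polynomial time, apart from an event of vanishing probability. Replacing $(P,Q)$ by $(P,P)$ or $(P',Q')$ changes the law of all the instances by $O(nk\zeta)=o(1)$. With probability at least $3/4-o(1)$, the estimate is therefore at most $2\varepsilon$ in the null case and at least $p-2\varepsilon\ge8\varepsilon$ in the planted case.
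\end{proof}

\end{document}
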